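\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newtheorem*{ex}{Example}
\numberwithin{equation}{section}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Z}{\mathrm{Z}}
\newcommand{\Q}{\mathrm{Q}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\ov}[1]{\overline{#1}}

\title{On a Pigeonhole Proof of the Norm Description\\
of Generalized Clifford and Lipschitz Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of a theorem of Filimoshina and
Shirokov. The theorem uses two norm functions to describe the groups that
preserve the four subspaces of grades modulo $4$ in a possibly degenerate
Clifford algebra under ordinary and twisted conjugation. The known proof rests
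on a classification of the centralizers and twisted centralizers of the
subspaces of fixed grades. We replace this classification by one observation:
among any three generators, there are two whose product commutes with a given
basis element. The resulting argument covers all eight groups, all dimensions,
and all signatures at once.
\end{abstract}

\noindent\textbf{Mathematics Subject Classification.} 15A66, 11E88.

\noindent\textbf{Keywords.} Degenerate Clifford algebra, Clifford group,
Lipschitz group, norm function, twisted centralizer.

\section{Introduction}

The setting of this note is a real or complex geometric (Clifford) algebra
$\G=\G_{p,q,r}$, with no restriction on the dimension, the signature, or the
number $r$ of generators with zero square.

The Clifford group is the stabilizer of the space of vectors under the adjoint
representation. The Lipschitz group is its stabilizer under the twisted adjoint
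representation \cite{ABS,Lounesto}. Replacing the vectors by the sum
$\G^{\ov k}$ of all grades congruent to $k$ modulo $4$ gives eight groups
$\Gamma^{\ov k}$ and $\check\Gamma^{\ov k}$, $k=0,1,2,3$. The main result of
Filimoshina and Shirokov \cite[Theorems 6.1 and 6.6]{FS} says that an invertible
element $T$ belongs to such a group exactly when its two norms
$\widetilde TT$ and $\widehat{\widetilde T}T$ lie in a set defined by the
centralizer or twisted centralizer of a single grade $m\le4$. It also gives
inclusions between the groups.

We prove this result in full as Theorem \ref{main}. The proof consists of
Lemma \ref{step} and the identity \eqref{identity}. It uses only the defining
relations of $\G$ and the basic properties of the conjugations. The identity is
a compact form of a known computation, and the statement of the lemma is known
as a corollary of the classification in \cite{centr}. Our contribution is the
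direct proof of the lemma, which makes it unnecessary to compute the
centralizer of any positive grade.

Section \ref{s_alg} fixes the notation, and Section \ref{s_centr} proves the
lemma. Section \ref{s_rel} compares our argument with the earlier ones. The
theorem is proved in Section \ref{s_groups}. Section \ref{s_ex} contains
examples, and Section \ref{s_concl} sums up. Appendix \ref{s_app}, which is not
used in the proof, recovers the explicit forms of the centralizers.

\section{Geometric Algebras and Their Conjugations}\label{s_alg}

The algebra $\G$ has identity $e$ and generators $e_1,\dots,e_n$, where
$n=p+q+r\ge1$. Distinct generators anticommute. Of their squares, $p$ are equal
to $e$, $q$ to $-e$, and $r$ to $0$. For
$A=\{a_1<\dots<a_m\}\subseteq\{1,\dots,n\}$, put $e_A:=e_{a_1}\cdots e_{a_m}$,
with $e_\varnothing:=e$. These elements form a basis of $\G$. Those with
$|A|=m$ span the subspace $\G^m$ of grade $m$, so $\G^m=\{0\}$ for $m>n$.

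By the defining relations, $e_Ae_B$ is a scalar multiple, possibly zero, of
$e_{A\triangle B}$, where $\triangle$ is the symmetric difference. The multiple
is $\pm1$ if $A$ and $B$ are disjoint. Since $e_a$ commutes with itself and
anticommutes with the other generators, for a fixed $A$ we also have
\begin{equation}\label{sign}
e_Ae_a=s_a\,e_ae_A,\qquad s_a:=(-1)^{|A\setminus\{a\}|},\qquad a=1,\dots,n.
\end{equation}
This includes the case in which both products are zero.

The grade involution $U\mapsto\widehat U$ is the automorphism acting on $\G^m$
as $(-1)^m$. Its fixed elements form the even subspace $\G^{(0)}$. The reversion
$U\mapsto\widetilde U$ is the anti-automorphism acting on $\G^m$ as
$(-1)^{m(m-1)/2}$. These two involutions commute, and their composition is the
Clifford conjugation. Put
\begin{equation}\label{types}
\G^{\ov k}:=\G^k\oplus\G^{k+4}\oplus\G^{k+8}\oplus\cdots,\qquad k=0,1,2,3.
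\end{equation}
The reversion and the Clifford conjugation act on these subspaces by the pairs
of signs $(+,+)$, $(+,-)$, $(-,-)$, $(-,+)$ respectively. The four pairs are
distinct, so the subspaces \eqref{types} are exactly the joint eigenspaces of
these two anti-automorphisms.

For $H\subseteq\G$, let $H^\times$ be the set of invertible elements of $\G$
lying in $H$. The norm functions are
\[
\psi(T):=\widetilde TT,\qquad \chi(T):=\widehat{\widetilde T}T.
\]
Both map $\G^\times$ into $\G^\times$.

\section{A Lemma on Centralizers and Twisted Centralizers}\label{s_centr}

Throughout, $X\mapsto X^\circ$ denotes either the identity map or the grade
involution. For $m\ge0$, consider the linear subspace
\[
\Z^m_\circ:=\{X\in\G:\ X^\circ V=VX\ \text{ for all } V\in\G^m\}.
\]
In the first case it is the centralizer $\Z^m$ of $\G^m$, and in the second it
is the twisted centralizer $\check\Z^m$.

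\begin{lem}\label{step}
For both choices of $\circ$, we have
\begin{align}
\Z^m_\circ&\subseteq\Z^{m+2}_\circ &&\text{for all } m\ge1,\label{two}\\
\Z^m_\circ&\subseteq\Z^{m+1} &&\text{for all odd } m\ge1.\label{one}
\end{align}
\end{lem}

\begin{proof}
For a fixed $C$, the linear map $X\mapsto X^\circ e_C-e_CX$ sends $e_A$ to a
multiple of $e_{A\triangle C}$, and distinct sets $A$ give distinct sets
$A\triangle C$. If this map vanishes on $X$, it therefore vanishes on every
basis element occurring in $X$. Hence $\Z^m_\circ$ is spanned by basis elements,
and it suffices to consider $X=e_A\in\Z^m_\circ$. Let $s_a$ be its signs
\eqref{sign}.

To prove \eqref{two}, let $|B|=m+2\ge3$. There are only two signs, so $s_a=s_b$
for some distinct $a,b\in B$. Then $e_ae_b$ commutes with $X$. The set
$C=B\setminus\{a,b\}$ has $m$ elements, so
\[
X^\circ e_Ce_ae_b=e_CXe_ae_b=e_Ce_ae_bX.
\]
Since $e_Ce_ae_b=\pm e_B$, we get $X^\circ e_B=e_BX$.

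To prove \eqref{one}, let $|B|=m+1$ be even, and write $X^\circ=\varepsilon X$
with $\varepsilon=\pm1$. If $s_a=\varepsilon$ for some $a\in B$, put
$C=B\setminus\{a\}$. Then
\[
Xe_Ce_a=\varepsilon\,e_CXe_a=e_Ce_aX,
\]
so $X$ commutes with $e_B=\pm e_Ce_a$. Otherwise $s_a=-\varepsilon$ for all
$a\in B$, and $Xe_B=(-\varepsilon)^{m+1}e_BX=e_BX$.
\end{proof}

\section{Related Works}\label{s_rel}

For non-degenerate algebras, the groups $\Gamma^{\ov k}$ were described by
Shirokov \cite{inner}, and the groups $\check\Gamma^{\ov k}$ by Filimoshina and
Shirokov \cite{spin}. The argument for $k=3$ in \cite{inner} writes each
generator as a product of elements of grade $3$. This is not possible in a
general degenerate algebra (see Section \ref{s_ex}).

The theorem for arbitrary $\G_{p,q,r}$ is proved in \cite{FS}. It also appears
in \cite[Section 3.1]{GLGENN}, where it is applied to neural networks. The proof
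in \cite{FS} imports two ingredients.

The first is \cite[Lemma 3.3]{AB}, which turns preservation of subspaces into
commutation conditions on the norms. It extends the computations in
\cite[Theorems 4.2 and 5.2]{inner}. Our identity \eqref{identity} is the same
computation, written once for all cases and both implications.

The second ingredient reduces these conditions to a single grade and compares
different grades \cite[Remark 3.7 and Theorem 5.1]{centr}. Most of the work lies
here. Both statements are deduced from \cite[Theorem 3.6]{centr}, which
determines every $\Z^m$ and $\check\Z^m$. That proof uses three auxiliary
lemmas, solves a system of $2^{m-1}$ equations by separating invertible and
non-invertible generators, and treats four families of centralizers in turn.

The inclusions of Lemma \ref{step} are formulas (3.40) and (3.41) of
\cite{centr}, where they are read off from this classification. The closest
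precedent for our proof is \cite[Lemmas 3.1 and 3.2]{centr}. There, an odd
element is expanded in the basis and one generator is split off from $e_B$,
which gives in particular \eqref{one} for the odd part of $\Z^m$. The sign rule
\eqref{sign} is classical (see, for example, \cite[Section 3]{Eberlein}). We are
not aware of an earlier proof of \eqref{two} by splitting off a pair of
generators with equal signs.

\section{The Groups Preserving the Subspaces $\G^{\ov k}$}\label{s_groups}

For $k=0,1,2,3$, define
\[
\Gamma^{\ov k}_\circ:=\{T\in\G^\times:\
T^\circ\G^{\ov k}T^{-1}\subseteq\G^{\ov k}\}.
\]
If $\circ$ is the identity map, this is the stabilizer $\Gamma^{\ov k}$ of
$\G^{\ov k}$ under the adjoint representation $\ad_T(U)=TUT^{-1}$. If $\circ$ is
the grade involution, it is the stabilizer $\check\Gamma^{\ov k}$ under the
twisted adjoint representation $\check\ad_T(U)=\widehat TUT^{-1}$.
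Following \cite{FS}, put, for $k=1,2,3$,
\begin{align*}
\Q^{\ov k}&:=\{T\in\G^\times:\ \psi(T),\chi(T)\in(\Z^k)^\times\},\\
\check\Q^{\ov k}&:=\{T\in\G^\times:\ \psi(T),\chi(T)\in(\check\Z^k)^\times\},\\
\Q^{\ov 0}&:=\{T\in\G^\times:\ \psi(T),\chi(T)\in(\Z^4)^\times\},\\
\check\Q^{\ov 0}&:=\{T\in\G^\times:\
\psi(T),\chi(T)\in(\Z^4\cap\G^{(0)})^\times\}.
\end{align*}

\begin{thm}[{\cite[Theorems 6.1 and 6.6]{FS}}]\label{main}
In every real or complex algebra $\G_{p,q,r}$,
\begin{equation}\label{equal}
\Gamma^{\ov k}=\Q^{\ov k},\qquad \check\Gamma^{\ov k}=\check\Q^{\ov k},
\qquad k=0,1,2,3.
\end{equation}
Moreover,
\begin{equation}\label{incl}
\Gamma^{\ov1}\subseteq\Gamma^{\ov k}\subseteq\Gamma^{\ov0},\quad k=0,1,2,3,
\qquad\text{and}\qquad
\check\Gamma^{\ov1}\subseteq\check\Gamma^{\ov3}.
\end{equation}
\end{thm}

\begin{proof}
Take $T\in\G^\times$ and $V\in\G^{\ov k}$, and put $W:=T^\circ VT^{-1}$. Let $*$
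be the reversion or the Clifford conjugation, let $\lambda_*$ be the sign by
which it acts on $\G^{\ov k}$, and put $N:=(T^\circ)^*T$. We have
$N^\circ=T^*T^\circ$ and $\lambda_*W^*=(T^*)^{-1}V(T^\circ)^*$. Therefore
\begin{equation}\label{identity}
T^*\,(W-\lambda_*W^*)\,T=N^\circ V-VN.
\end{equation}
The left-hand side vanishes for both choices of $*$ exactly when
$W\in\G^{\ov k}$. For either $\circ$, the two corresponding values of $N$ are
$\psi(T)$ and $\chi(T)$, in some order. Letting $V$ run over $\G^{\ov k}$, we
obtain
\[
T\in\Gamma^{\ov k}_\circ\quad\Longleftrightarrow\quad
\psi(T),\chi(T)\in\Z^k_\circ\cap\Z^{k+4}_\circ\cap\Z^{k+8}_\circ\cap\cdots.
\]
By \eqref{two}, this intersection equals $\Z^k_\circ$ for $k=1,2,3$, and it
equals $\Z^0_\circ\cap\Z^4_\circ$ for $k=0$. By definition, $\Z^0=\G$ and
$\check\Z^0=\G^{(0)}$, and the sets $\check\Z^4$ and $\Z^4$ have the same even
elements. So for $k=0$ the intersection is $\Z^4$ in the ordinary case and
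$\Z^4\cap\G^{(0)}$ in the twisted case. Since $\psi(T)$ and $\chi(T)$ are
invertible, this proves \eqref{equal}.

Lemma \ref{step} also gives
\[
\Z^1\subseteq\Z^2\subseteq\Z^4,\qquad
\Z^1\subseteq\Z^3\subseteq\Z^4,\qquad
\check\Z^1\subseteq\check\Z^3,
\]
so \eqref{incl} follows from \eqref{equal}.
\end{proof}

\begin{rem}
A second twisted adjoint representation $\tilde\ad$ is also considered in
\cite{FS}. It agrees with $\ad$ on even elements and with $\check\ad$ on odd
elements. By Theorem \ref{main}, the stabilizer of $\G^{\ov k}$ under
$\tilde\ad$ is $\Q^{\ov k}$ for $k=0,2$ and $\check\Q^{\ov k}$ for $k=1,3$.
\end{rem}

\begin{rem}
The version of the theorem in \cite{GLGENN} also contains the inclusions
$\check\Gamma^{\ov1}\subseteq\Gamma^{\ov2}$ and
$\check\Gamma^{\ov k}\subseteq\Gamma^{\ov0}$, $k=0,1,2,3$. These follow from
\eqref{equal} as well. Lemma \ref{step} gives
$\check\Z^1\subseteq\Z^2\subseteq\Z^4$ and $\check\Z^3\subseteq\Z^4$, so only
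$\check\Z^2\subseteq\Z^4$ remains. Let $X\in\check\Z^2$ and $V,V'\in\G^2$. The
grade involution turns $\widehat XV=VX$ into $XV=V\widehat X$. Hence
$XVV'=V\widehat XV'=VV'X$, and every basis element of grade $4$ has the form
$VV'$.
\end{rem}

\section{Examples on the Lemma}\label{s_ex}

\begin{ex}
Lemma \ref{step} cannot be proved by expressing higher grades through products
of elements of $\G^m$. In $\G_{1,0,3}$, each basis element of grade $3$ contains
at least two of the three generators with zero square. So $\G^3\G^3=\{0\}$, and
the subalgebra generated by $\G^3$ contains neither $e_1$ nor $e_{1234}$. In
$\G_{0,0,7}$, the subalgebra generated by $\G^3$ is
$\G^0\oplus\G^3\oplus\G^6$, which does not contain $\G^7$.
\end{ex}

\begin{ex}
Both restrictions on $m$ in the lemma are needed. In $\G_{4,0,0}$, we have
$e_1\in\Z^0\setminus\Z^2$ and $e_{1234}\in\Z^2\setminus\Z^3$. The pigeonhole
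argument needs three generators and so does not apply to $m=0$. This is why
grade $4$ enters the theorem for $k=0$.
\end{ex}

\section{Conclusions}\label{s_concl}

All eight equalities \eqref{equal} follow from the identity \eqref{identity}
and the pigeonhole inclusion \eqref{two}. The inclusions \eqref{incl} need only
\eqref{one} in addition. The argument never inverts a generator and never uses
the values of the squares $e_a^2$ or the parity of $n$. It therefore applies
without change to the Clifford algebra of any finite-dimensional quadratic space
over a field of characteristic different from $2$, after an orthogonal basis is
chosen.

\appendix

\section{Explicit Forms of the Centralizers}\label{s_app}

In \cite{FS}, the definitions of $\Q^{\ov k}$ and $\check\Q^{\ov k}$ are
accompanied by explicit forms of the centralizers, quoted from \cite{centr}.
Theorem \ref{main} does not need them, but they are useful in calculations, and
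they too follow from \eqref{sign}.

Let $R:=\{a:\ e_a^2=0\}$. For a basis element $e_A$, put $d:=|A\cap R|$ and
$i:=|A\setminus R|$. Define the following spans of basis elements: $\Lambda$ by
the condition $i=0$; $I^t$ by $d\ge t$; and $E^t$ by $d=t$ with $i$ even. Put
$\Lambda^{(0)}:=\Lambda\cap\G^{(0)}$. Let $\delta=0$ if $\circ$ is the identity
map, and $\delta=1$ otherwise.

\begin{lem}[{cf.\ \cite[Theorem 3.6 and Remark 4.2]{centr}}]
For $m\ge1$,
\[
\Z^m_\circ=
\begin{cases}
\Lambda+I^{n-m+1}+E^{n-m}+\G^n, & m \text{ even},\ \delta=0,\\
\Lambda+I^{n-m+1}+E^{n-m}, & m \text{ odd},\ \delta=1,\\
\Lambda^{(0)}+I^{n-m}+\G^n, & m+\delta \text{ odd},\ n-m \text{ even},\\
\Lambda^{(0)}+I^{n-m+1}, & m+\delta \text{ odd},\ n-m \text{ odd}.
\end{cases}
\]
\end{lem}

\begin{proof}
Both sides are spanned by basis elements. For $|B|=m$, formula \eqref{sign}
gives $e_A^\circ e_B=(-1)^{(m+\delta)|A|-|A\cap B|}e_Be_A$. These products are
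non-zero exactly when $B$ is contained in
$D:=\{1,\dots,n\}\setminus(A\cap R)$, a set of $n-d$ elements. Thus
$e_A\in\Z^m_\circ$ if and only if
\begin{equation}\label{parity}
|A\cap B|\equiv(m+\delta)|A|\pmod 2
\qquad\text{for all } B\subseteq D \text{ with } |B|=m.
\end{equation}

If $d>n-m$, there is no such $B$, so \eqref{parity} holds.

If $d=n-m$, then $B=D$ and $|A\cap B|=i$. Condition \eqref{parity} says that $i$
is even when $m+\delta$ is even, and that $n-m$ is even when $m+\delta$ is odd.

Let $d<n-m$. If $D$ contains some $a\in A$ and some $b\notin A$, we add the same
$m-1$ other elements of $D$ to $\{a\}$ and to $\{b\}$. This gives both parities
of $|A\cap B|$, so \eqref{parity} fails. Otherwise $i=0$ or $|A|=n$. For $i=0$,
condition \eqref{parity} says that $(m+\delta)d$ is even. For $|A|=n$, it says
that $m\equiv(m+\delta)n\pmod2$.

In each of the three ranges of $d$, these are exactly the basis elements of the
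stated right-hand side.
\end{proof}

\end{document}
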